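# ENTROPIC DEPTH AND THE SELECTION OF FLAT MINIMA BY SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

## 0. Introduction

In a finite state space the successful cooling schedules for simulated annealing are known exactly. By Hajek's theorem [9] they are those with $\sum e^{-d/T_k}=\infty$, where $d$ is the depth of the deepest non-global local minimum. In a continuous state space one must also ask *which* global minimum is found. The equilibrium distributions concentrate on the flattest ones (cf. Hwang [11]). Haario and Saksman [7], [8] proved that the process follows them under slow and regular logarithmic cooling, and they suggested that conditions as delicate as Hajek's should exist.

Further sufficient conditions are given in [1] and [4], and the critical logarithmic constant for diffusions in [10]. The closest work known to us is that of Wang and Zhu [15] on the selection of singular minima by a diffusion. Their annealing analysis treats passages over an energy barrier under schedules near the critical logarithmic one.

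Here we obtain a necessary and sufficient condition for the original Metropolis process. Let $f$ be a non-constant real-analytic function on a cube. Let the generating distribution be fixed and comparable to an equidistribution of width $r$, countably many values of $r$ being excluded. Near a local minimum $x$ the set $\{f\le f(x)+t\}$ has volume of order $t^{\lambda(x)}|\log t|^{\nu(x)}$, and the *flattest minima* are the global minima with the least $\lambda$. For non-increasing temperatures and absolutely continuous initial distributions, the condition for convergence in probability to the flattest minima is

$$\sum_k T_k^{\theta}\,|\log T_k|^{\kappa}\,e^{-d/T_k}=\infty, \tag{0.1}$$

with constants determined by $f$ and $r$ (Theorem 4.1). We prove necessity for every such $f$. We prove sufficiency whenever $d>0$, and whenever $\nu(x)$ is determined by $f(x)$ and $\lambda(x)$ at the local minima other than the flattest ones. In the remaining cases sufficiency is proved only under a supplementary condition on the schedule. If the flattest minima are finitely many and more than $r$ apart, a second series decides in the same way whether the process converges weakly to the limit of the equilibrium distributions.

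Condition (0.1) can be a real restriction even when $f$ has no energy barrier at all. The process may be trapped at a global minimum which is flatter than its surroundings but is not the flattest. The critical cooling is then polynomial. When $\nu\equiv0$, its exponent $\theta$ is given by a minimax formula in $\lambda$, which we call the *entropic depth* (Theorem 4.2).

The slowing down caused by a shortage of acceptable moves is familiar from the model of Barrat and Mézard [3], and the acceptance rate at singular minima is studied in [14]. Sections 1–3 below deal with a general state space. Their hypotheses are verified for analytic functions in Section 4.

## 1. Cells, basins and escape rates

Let $(\mathscr S,\mathscr A,m)$ be a probability space and $f$ a bounded measurable function with $\inf f=0$. The generating distribution is $Q(x,dy)=q(x,y)m(dy)$, with $q$ bounded and symmetric. At temperature $T$ a point $y$ drawn from $Q(x,\cdot)$ is accepted with probability $e^{-(f(y)-f(x))^+/T}$, and otherwise the process stays at $x$. We denote this transition probability by $P_T$.

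A *schedule* is any sequence $T_1\ge T_2\ge\dots>0$ tending to zero. A subscript $k$ will often replace $T_k$. Thus $P_k$ takes $X_{k-1}$ to $X_k$, and $\mu_k$ is the distribution of $X_k$. A *start* consists of a time $l\ge0$ and a distribution $\mu_l\ll m$.

The kernel $P_T$ is reversible with respect to $w_T=e^{-f/T}m$, whose total mass is the steepness indicator of [8] at $1/T$. Let $\pi_T^A$ be the normalized restriction of $w_T$ to $A$, and let $\pi_T=\pi_T^{\mathscr S}$. The *conductance* and the Dirichlet form are

$$c_T(A,B)=\int_A\int_B q(x,y)e^{-\max\{f(x),f(y)\}/T}\,m(dy)m(dx),$$

$$\mathscr E_T(g)=\tfrac12\iint (g(x)-g(y))^2\,c_T(dx,dy).$$

All estimates are meant for small temperatures, and $c,C$ denote positive constants which may change from line to line. We write $a\preceq b$ for $a\le Cb$, $a\asymp b$ for $a\preceq b\preceq a$, and $a\prec b$ for $a/b\to0$. An *order* is a function $e^{-h/T}T^\theta|\log T|^\kappa$. Any two orders are comparable.

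**Definition 1.1.** Let $\mathscr S$ be divided into finitely many measurable *cells* $S_i$. Let $\sim$ be a reflexive and symmetric relation which makes the cells a connected graph. The partition is *regular* if conditions (R1)–(R4) below hold.

(R1) If $i\sim j$, then $q\ge c$ on $S_i\times S_j$.

(R2) Put $h_i=\inf_{S_i}f$. There are $\lambda_i>0$, $\delta>0$ and non-zero polynomials $p_i$ such that
$$m(S_i\cap\{f\le h_i+t\})=t^{\lambda_i}p_i(|\log t|)+O(t^{\lambda_i+\delta}),\qquad t\to0.$$
Each $c_T(S_i,S_j)$ is either zero or $\asymp$ an order.

The *rank* of $S_i$ is $(h_i,\lambda_i)$, and ranks are ordered lexicographically. A *plateau* is a maximal $\sim$-connected union of cells of equal rank. A *basin* is a plateau with no $\sim$-neighbour of lower rank.

(R3) If $D$ is a basin, then $q$ vanishes between $D$ and every cell outside $D$ of equal or lower rank.

The *strength* of a sequence of cells is the smallest conductance between two consecutive ones. For distinct basins let $b(D,D')$ be the order of the largest strength of a sequence leading from $D$ to $D'$. If $D$ has rank $(h,\lambda)$, let $\alpha_Dg$ be the $m$-average of $g$ over $D\cap\{f\le h+T\}$.

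(R4) For all bounded $g$ and all distinct basins, $\;b(D,D')\,(\alpha_Dg-\alpha_{D'}g)^2\le C\,\mathscr E_T(g)$.

Condition (R4) is a mean-difference estimate, of the kind used for diffusions in [13].

Acceptance probabilities will be estimated by means of the identity

$$\int_A e^{-(f(y)-s)^+/T}m(dy)=\int_0^\infty e^{-z}\,m(A\cap\{f\le s+zT\})\,dz. \tag{1.1}$$

We take $\delta\le\frac12$ so small that for every rank $(h,\lambda)$ and $0<t\le\sup f$,

$$m(S_i\cap\{f\le h+t\})\ \begin{cases}\ge ct^\lambda&\text{if }(h_i,\lambda_i)\le(h,\lambda),\\ \le Ct^{\lambda+2\delta}&\text{if }(h_i,\lambda_i)>(h,\lambda).\end{cases} \tag{1.2}$$

If $D$ is a basin of rank $(h,\lambda)$ and $i\sim j$ are cells of rank at most $(h,\lambda)$, then (R1)–(R3) and (1.2) give

$$c_T(D,\mathscr S\setminus D)\prec e^{-h/T}T^{2\lambda}\preceq c_T(S_i,S_j). \tag{1.3}$$

A basin $D'$ is *heavier* than $D$ if $w_T(D)\prec w_T(D')$. This is so whenever $D'$ has lower rank. Let $F$ be the union of the cells of the lowest rank. It is a union of basins, and $\pi_T(F)\to1$.

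**Definition 1.2.** The *escape rates* are the orders of

$$\Gamma_0=\min_{D\not\subset F}\ \max_{D'\text{ heavier than }D}\frac{b(D,D')}{w_T(D)},\qquad \Gamma_1=\min_{D\ne D'}\frac{b(D,D')}{\min\{w_T(D),w_T(D')\}}.$$

Here $D$ and $D'$ run over basins, and an empty minimum equals $1$. Clearly $\Gamma_1\preceq\Gamma_0\preceq1$.

A rank is *mixed* if its polynomials $p_i$ do not all have the same degree. The supplementary condition mentioned in the introduction is the following.

(L) For each mixed rank $(h,\lambda)$ other than the lowest rank, $\sum_kT_k^{\lambda+\varepsilon}=\infty$ for some $\varepsilon>0$.

## 2. The behaviour of the equilibrium distributions in a valley

The classical argument for finite spaces (cf. [2]) requires $\sum\|\pi_{k+1}-\pi_k\|<\infty$. As observed in [8], this is not available in a continuous space. We shall see that the series does converge when it is tested only against space-time harmonic functions of the process, because these are almost constant at the bottom of a basin.

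Throughout this section we fix a rank $(h,\lambda)$, write $u=f-h$, and fix $0<\varepsilon\le\delta/2$.

**Lemma 2.1.** *Let $G$ be a union of cells of rank $(h,\lambda)$, and let $X_l=x\in G$. The probability that the first exit from $G$ occurs by time $n$ and leads to a cell of higher rank is at most*
$$C\Big(u(x)^\delta+\sum_{l<k\le n}T_k^{\lambda+\delta}\Big).$$

*Proof.* Let $\psi=u^{2\delta}$ on $G$, let $\psi$ be a small constant $c'$ on the cells of higher rank, and let $\psi=0$ elsewhere. We estimate $P_T\psi-\psi$ at $x\in G$, writing $u=u(x)$.

Moves within the cell of $x$ to points with $u(y)\le u/2$ contribute at most $-cu^{\lambda+2\delta}$. By (1.1) and (1.2), moves to higher ranks contribute at most $c'C(u+T)^{\lambda+2\delta}$. An uphill move of size $s$ within $G$ increases $\psi$ by at most $s^{2\delta}$, and $s^{2\delta}e^{-s/T}\le CT^{2\delta}e^{-s/2T}$. By (1.1), such moves contribute at most $CT^{2\delta}|\log T|^C(u+T)^\lambda$. No other move increases $\psi$.

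For small $c'$, Young's inequality gives $P_T\psi-\psi\le CT^{\lambda+\delta}$ on $G$. The claim follows by optional stopping. ∎

Call the set of times with $2^{-j-1}<T_k\le2^{-j}$ the $j$th *stage*. Let $n(l)\le\infty$ be the first time by which, for some $j$, the process has made $\lceil2^{j(\lambda+\varepsilon)}\rceil$ steps after time $l$ in the $j$th stage. Summing over the stages we obtain

$$\sum_{l<k\le n(l)}T_k^{\lambda+\delta}\le CT_l^{\varepsilon}. \tag{2.1}$$

**Theorem 2.2.**

a) *Let $D$ be a basin of rank $(h,\lambda)$. Let $v_k\colon\mathscr S\to[0,1]$, $l\le k\le n$, satisfy $v_{k-1}=P_kv_k$ on $D$, and let $v_n$ be constant on $D$. Then*
$$|v_l(x)-v_l(y)|\le C\,(u(x)+u(y)+T_l)^\varepsilon,\qquad x,y\in D. \tag{2.2}$$

b) *Let $G$ be the union of those plateaus of rank $(h,\lambda)$ which are not basins. If $n(l)<\infty$ and $X_l=x\in G$, the process reaches a cell of lower rank with probability at least $1-C(u(x)+T_l)^\varepsilon$.*

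*Proof.* In case a) put $G=D$. We use the *confined* process, in which all moves out of $G$ are refused. It agrees with the true process until the latter leaves $G$.

Suppose that $n(l)$ is finite and belongs to the $j$th stage. Put
$$t=2^{-j},\qquad B_i=S_i\cap\{u\le t\},\qquad N=\lceil1/m(G\cap\{u\le t\})\rceil\le Ct^{-\lambda}.$$
During this stage, the distribution of accepted moves from any point of $S_i\subset G$ dominates $c\,m|_{B_{i'}}$ for every $i'\sim i$. If $S_{i'}$ has rank at most $(h,\lambda)$, then $m(B_{i'})\ge cj^{-C}/N$. By (1.1), at a point of $B_i$ the confined process makes no move with probability at least $1-C/N$.

Consider a period of $2N$ steps. With probability at least $cj^{-C}$ the confined process is in some $B_{i_0}$ during the first $N$ steps. Prescribe a path $i_0\sim i_1\sim\dots\sim i_M$ of bounded length $M\ge1$. In case a) it runs in $D$ and ends in a fixed cell. In case b) it runs in $G$ until its last cell, which has lower rank. Require that, after the first visit to $B_{i_0}$, the only moves are those to $B_{i_1},\dots,B_{i_M}$. Their times can be chosen in at least $\binom NM$ ways, and
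$$\binom NM\Big(1-\frac CN\Big)^{2N}\Big(\frac{cj^{-C}}N\Big)^M\ge c'j^{-C'}.$$

Hence in case a) the distribution of the confined process at the end of the period dominates $cj^{-C}$ times a fixed probability measure. In case b) the true process leaves $G$ during the period with probability at least $cj^{-C}$. At least $c2^{j\varepsilon}$ disjoint periods lie between $l$ and $n(l)$. The Dobrushin coefficient of the confined process over this time in case a), and the probability of no exit in case b), are therefore at most
$$\exp(-c2^{j\varepsilon}j^{-C})\le CT_l^\varepsilon. \tag{2.3}$$

By (R3), an exit from $G$ leads to a higher rank in case a), and to a different rank in case b). Thus b) follows from Lemma 2.1, (2.1) and (2.3).

For a) put $s=\min\{n,n(l)\}$. By Lemma 2.1 and (2.1), $v_l(x)$ differs from the expectation of $v_s(X_s)$ for the confined process by at most $C(u(x)+T_l)^\varepsilon$. If $s=n$, this expectation does not depend on $x$. Otherwise its oscillation is bounded by (2.3). ∎

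A *valley* is a union $A$ of cells whose cells of lowest rank make up a union of basins. This union is the *bottom* of $A$. If its rank is $(h,\lambda)$, we put
$$\omega_T=T^{-\lambda}e^{-u/T}\,m|_A.$$
The next result takes the place of [8, Theorem 2.2].

**Theorem 2.3.** *Let $A$ be a valley. There is a summable sequence $(e_k)$ with the following property. If $0\le g\le1$, and $g$ satisfies* (2.2) *with $l=k$ on each basin of the bottom, then*
$$|\pi^A_kg-\pi^A_{k+1}g|\le e_k,\qquad \omega_kg\le\omega_{k+1}g+e_k. \tag{2.4}$$

*Proof.* Use the variable $s=|\log T|$ and put $\Delta_k=\min\{1,s_{k+1}-s_k\}$. If a function of $s\ge s_k$ and its derivative are both bounded by $K$, its increment over $[s_k,s_{k+1}]$ is at most $2K\Delta_k$. For every $a>0$ we have $T_k^a\Delta_k\le C(T_k^a-T_{k+1}^a)$, so that $\sum T_k^a\Delta_k<\infty$.

Let $D$ be a basin of the bottom. By (R2), the moments of $u/T$ under $\pi_T^D$ and $\pi_T^A$ are bounded. The derivative of $\pi_T^Dg$ is minus the covariance of $g$ and $u/T$. For $T\le T_k$, (2.2) bounds both this derivative and $\pi^D_Tg-\pi^D_kg$ by $CT_k^\varepsilon$. Therefore
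$$|\pi_k^Dg-\pi_{k+1}^Dg|\le CT_k^\varepsilon\Delta_k. \tag{2.5}$$

Next, (R2) gives
$$\omega_T(D)=T^{-\lambda-1}\int_0^\infty e^{-t/T}m(D\cap\{u\le t\})\,dt=\tilde p_D(s)+O(T^\delta).$$
Here $\tilde p_D$ is a polynomial with positive leading coefficient, and the derivative of the remainder is also $O(T^\delta)$. Hence $\omega_k(D)-\omega_{k+1}(D)\le CT_k^\delta\Delta_k$.

On the part of $A$ outside the bottom, the measures $\omega_T$, $\pi_T^A$ and their derivatives have norm $O(T^\delta)$, by (1.2). This part contributes at most $CT_k^\delta\Delta_k$ to (2.4). It also follows that $\pi_T^A(D)$ is a bounded rational function of $s$ plus a term with integrable derivative. Thus $\sum|\pi_k^A(D)-\pi_{k+1}^A(D)|<\infty$.

Finally, for $\rho=\omega$ or $\rho=\pi^A$, the contribution of $D$ to $\rho_kg-\rho_{k+1}g$ equals
$$\rho_k(D)\,(\pi_k^Dg-\pi_{k+1}^Dg)+(\rho_k(D)-\rho_{k+1}(D))\,\pi_{k+1}^Dg.$$
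Since $\rho_k(D)\le C|\log T_k|^C$, the preceding estimates prove (2.4). ∎

We also need to keep the spectrum of $P_T$ away from $-1$.

**Lemma 2.4.** *In $L^2(w_T)$ one has $\|P_Tg\|^2\le\|g\|^2-c\,\mathscr E_T(g)$.*

*Proof.* By the spectral theorem it suffices to show that
$$\langle g,(I+P_T)g\rangle=\tfrac12\iint(g(x)+g(y))^2\,w_T(dx)P_T(x,dy)\ge c\|g\|^2.$$
Choose $t>0$ with $m(S_i\cap\{f>h_i+2t\})>0$ for all $i$. On $L_i=S_i\cap\{f\le h_i+t\}$ the rejection probability is at least $c$, and this controls $\int_{L_i}g^2dw_T$. For $x\in S_i\setminus L_i$, average the inequality $g(x)^2\le2(g(x)+g(y))^2+2g(y)^2$ over $y\in L_i$, and use (R1) and $f(y)\le f(x)$. ∎

## 3. The convergence of the simulated annealing process

**Theorem 3.1.** *Suppose that the partition is regular.*

a) *If $\sum\Gamma_0(T_k)=\infty$ and* (L) *holds, then $\mu_k(F)\to1$ for every start. If $\sum\Gamma_0(T_k)<\infty$ and $\mu_0=m$, then $\liminf\mu_k(B)>0$ for some union $B$ of basins outside $F$.*

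b) *If $\sum\Gamma_1(T_k)=\infty$ and* (L) *holds, then $\mu_k(D)-\pi_k(D)\to0$ for every basin $D\subset F$ and every start. If $\sum\Gamma_1(T_k)<\infty$, this conclusion fails for some start.*

The negative statements rest on the following lemma.

**Lemma 3.2.** *Let $D\ne D'$ be basins and $b=b(D,D')$. Let $A$ consist of $D$ and all cells joined to $D$ by a sequence of strength $\succ b$. Then $A$ is a valley. Suppose that $\sum b(T_k)/w_k(D)<\infty$ and that $l$ is large. If $\mu_l=\pi_l^A$, then the bottom $B$ of $A$ satisfies $\mu_n(B)\ge\frac34$ for all $n\ge l$.*

*Proof.* We have $b\preceq c_T(D,\mathscr S\setminus D)$. By (1.3), two $\sim$-neighbours whose ranks do not exceed that of $D$ have conductance $\succ b$. Thus the lowest cells of $A$ make up basins. By construction, $c_T(A,\mathscr S\setminus A)\preceq b$.

Let $v_n=1_B$ and $v_{k-1}=1_AP_kv_k$. Reversibility gives
$$\pi_k^Av_{k-1}=\pi_k^A(v_kP_k1_A)\ge\pi_k^Av_k-C\,b(T_k)/w_k(D).$$
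By Theorems 2.2 a) and 2.3,
$$\mu_n(B)\ge\pi_l^Av_l\ge\pi_n^A(B)-\sum_{k\ge l}\big(e_k+C\,b(T_k)/w_k(D)\big).$$
The right-hand side tends to $1$ as $l\to\infty$, uniformly in $n\ge l$. ∎

A set is *recurrent*, for a given path, if the path is in it at infinitely many times. By the conditional Borel–Cantelli lemma and (R1), if $S_i$ is recurrent, then almost surely so is $S_i\cap\{f\le h_i+t\}$ for every $t>0$.

**Lemma 3.3.** *Assume* (L). *For every start, almost surely, the recurrent cells of lowest rank lie in basins.*

*Proof.* Fix a rank $(h,\lambda)$ and let $G$ be as in Theorem 2.2 b). For the lowest rank $G$ is empty. For the other ranks we must show that, almost surely, recurrence of $G$ implies recurrence of a cell of lower rank.

Suppose that the rank is mixed. By (L) we may choose $\varepsilon$ with $\sum T_k^{\lambda+2\varepsilon}=\infty$, and then $n(l)<\infty$ for all $l$. For small $t$, Theorem 2.2 b) shows that each late visit to $G\cap\{u\le t\}$ is followed by a visit to a lower rank with conditional probability at least $\frac12$. Lévy's zero-one law gives the claim.

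Suppose that the rank is not mixed. Since $\mu_k\ll m$, the value $f(X_k)$ almost surely exceeds the infimum of $f$ over the current cell. At such a point the acceptance probability has a positive lower bound independent of $T$. Hence infinitely many moves are accepted.

Consider the event that $S_i\subset G$ is recurrent and no cell of lower rank is. Then infinitely many accepted moves lead from $S_i$ to ranks at least $(h,\lambda)$. Let $j\sim i$ have rank at most $(h,\lambda)$. By (1.1) and (R2), at every point of $S_i$ and every temperature, the probability of such a move is at most $C$ times that of an accepted move into $S_j$. By the conditional Borel–Cantelli lemma, $S_j$ is recurrent. Repeating this along the plateau we reach a recurrent cell of lower rank, so the event is null. ∎

*Proof of Theorem 3.1.* Suppose that $\sum\Gamma_0(T_k)<\infty$, and apply Lemma 3.2 to a pair $D,D'$ at which $\Gamma_0$ is attained. By the choice of $D'$, the valley $A$ contains no basin heavier than $D$. Its bottom therefore lies outside $F$. If $\mu_0=m$, then $\mu_l\ge w_l$ by induction, so that $\mu_l$ dominates a positive multiple of $\pi_l^A$. This proves the negative part of a).

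Suppose that $\sum\Gamma_1(T_k)<\infty$, and let $\Gamma_1$ be attained at $D,D'$. Lemma 3.2 applies to both basins and gives two disjoint valleys. One of them, say $A$, has $\pi_k(A)\le\frac12$ for infinitely many $k$, whereas $\mu_k(A)\ge\frac34$ for a suitable start. Since $A\cap F$ is a union of basins and $\pi_k(F)\to1$, the negative part of b) follows.

We turn to the positive parts. In case a) put $\Gamma=\Gamma_0$ and call a basin *wrong* if it lies outside $F$. In case b) put $\Gamma=\Gamma_1$ and call a basin wrong if a heavier one exists.

*Step 1. Almost surely some basin which is not wrong is recurrent.* Suppose the contrary. By Lemma 3.3 there is a wrong basin $D$ such that, with positive probability, $D$ is recurrent and no heavier basin is. Let $A$ consist of the cells of higher rank than $D$ and the basins of the same rank which are not heavier than $D$. Then $A$ is a valley and $w_T(A)\asymp w_T(D)$. By Lemma 3.3, on the event in question the process eventually stays in $A$.

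Let $v_k(x)$ be the probability of staying in $A$ from time $k$ on, given $X_k=x$. It is the limit of the corresponding probabilities with a finite horizon, so it satisfies (2.2). On our event $v_k(X_k)\to1$, by Lévy's zero-one law. Using the visits to $D\cap\{u\le t\}$ with $t$ small, we conclude that $a_k=\pi_k^A(v_k^2)$ does not tend to zero.

The measure $\pi_k^A$ concentrates on the basins $D_1$ with $w_T(D_1)\asymp w_T(D)$. Each of them is wrong, so it has a heavier basin $D'$ with $b(D_1,D')\succeq\Gamma\,w_T(A)$. Since $v_k=0$ on $D'$, (R4) and (2.2) give
$$\frac{\mathscr E_k(v_k)}{w_k(A)}\ge c\,\Gamma(T_k)\max_{D_1}(\alpha_{D_1}v_k)^2\ge c\,\Gamma(T_k)(a_k-\eta_k),\qquad 0\le\eta_k\to0. \tag{3.1}$$
We have $v_{k-1}=1_AP_kv_k$. Lemma 2.4 and Theorem 2.3, applied to $\frac12v_{k-1}^2$, yield
$$a_{k-1}\le(1-c\Gamma(T_k))\,a_k+c\Gamma(T_k)\,\eta_k+Ce_{k-1}.$$
By iteration,
$$a_l\le\prod_{l<k\le n}(1-c\Gamma(T_k))+\sup_{k>l}\eta_k+C\sum_{k\ge l}e_k. \tag{3.2}$$
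Letting $n\to\infty$ and then $l\to\infty$ we get $a_l\to0$, a contradiction.

Given $l$ and $t>0$, let $\sigma$ be the first time after $l$ at which the process is in a basin which is not wrong and $f\le t$. We have shown that $\sigma<\infty$ almost surely.

*Step 2. Proof of* a). Let $v_k=P_{k+1}\cdots P_n1_{\mathscr S\setminus F}$, and apply Theorem 2.3 to the valley $\mathscr S$. Since $\omega_kv_{k-1}=\omega_kv_k$,
$$\omega_kv_k\le\omega_n(\mathscr S\setminus F)+\sum_{j\ge k}e_j.$$
This tends to zero as $k\to\infty$, uniformly in $n\ge k$. For every basin $D\subset F$ we have $\alpha_Dv_k\le C\omega_kv_k$. By (2.2), $v_k\le o(1)+Ct^\varepsilon$ on $F\cap\{f\le t\}$. Apply the strong Markov property at $\sigma$, and let in turn $n\to\infty$, $l\to\infty$ and $t\to0$. We obtain $\mu_n(\mathscr S\setminus F)\to0$.

*Step 3. Proof of* b). Let $v_k=P_{k+1}\cdots P_n1_D$, and let $a_k$ now be the variance of $v_k$ under $\pi_k$. By (2.2),
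$$a_k\le\max(\alpha_{D_1}v_k-\alpha_{D_2}v_k)^2+\eta_k,$$
where $D_1,D_2$ run over the basins which are not wrong, and $\eta_k\to0$ independently of $n$. Hence (R4) gives $\mathscr E_k(v_k)/w_k(\mathscr S)\ge c\Gamma(T_k)(a_k-\eta_k)$, as in (3.1). Since $\pi_kv_{k-1}=\pi_kv_k$, inequality (3.2) follows as before. Theorem 2.3 also gives $|\pi_kv_k-\pi_n(D)|\le\sum_{j\ge k}e_j$.

Thus, at all points with $f(x)\le t$ in the basins which are not wrong,
$$\limsup_{n\to\infty}|v_k(x)-\pi_n(D)|\le o(1)+Ct^\varepsilon,\qquad k\to\infty.$$
We conclude as in Step 2. ∎

## 4. Analytic energy functions

Let $\mathscr S=[0,1]^n$, with Lebesgue measure $m$ and the maximum norm. Balls and local minima are taken relative to $\mathscr S$. Let $f$ be non-constant and real-analytic in a neighbourhood of $\mathscr S$, with $\min f=0$, and put $M_f=\{f=0\}$. We assume that

$$c\,1_{\{|x-y|<r\}}\le q(x,y)\le C\,1_{\{|x-y|\le r\}}. \tag{4.1}$$

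The reflected equidistribution of [8, Theorem 4.3 b)] is of this kind.

We use two known facts. First, the volume of a bounded, globally subanalytic family of sets is a finite sum of products of globally subanalytic functions of the parameter and of their logarithms ([6]; see also [5, Theorem 1.3]). For one parameter $t\downarrow0$, Puiseux expansion shows that such a volume either vanishes near zero or equals

$$t^\lambda p(|\log t|)+O(t^{\lambda+\delta}), \tag{4.2}$$

with $\lambda\ge0$ rational and $p$ a non-zero polynomial.

Second, by resolution of singularities, each local minimum $x$ has a rational $\lambda(x)>0$, its real log canonical threshold, and an integer $\nu(x)\ge0$ such that
$$m(U\cap\{f\le f(x)+t\})\asymp t^{\lambda(x)}|\log t|^{\nu(x)}$$
for all small neighbourhoods $U$ (see [12, Lemma 2.4 and Theorem 2.10]). The set $\mathscr H$ of local minimum values is finite. The pairs $(\lambda,\nu)$ are read from finitely many charts, so they too are finite in number.

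Let $M^*$ be the set of points of $M_f$ at which $\lambda$ is least. Condition (L) takes the following form.

(L′) If two local minima outside $M^*$ have the same value of $f$ and the same $\lambda$, but different $\nu$, then $\sum T_k^{\lambda+\varepsilon}=\infty$ for some $\varepsilon>0$.

**Theorem 4.1.** *For all but countably many $r>0$ there are functions $\Gamma_0,\Gamma_1$ of the form $T^\theta|\log T|^\kappa e^{-d/T}$, with $\theta\in\mathbf Q$, $\kappa\in\mathbf Z$ and $d\ge0$, such that the following holds for every $Q$ satisfying* (4.1) *and every schedule satisfying* (L′).

a) *One has $\operatorname{dist}(X_k,M^*)\to0$ in probability for every start if and only if $\sum\Gamma_0(T_k)=\infty$.*

b) *Suppose that $M^*$ consists of finitely many points at mutual distances greater than $r$. Then $\mu_k$ converges weakly to $\lim_{T\to0}\pi_T$ for every start if and only if $\sum\Gamma_1(T_k)=\infty$.*

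*The necessity of both conditions holds without* (L′).

Note that (L′) follows from the divergence of the series if $d>0$, or if $\theta$ exceeds the exponents $\lambda$ occurring in (L′). In these cases, and when (L′) is void, the criterion is exact for all schedules.

For $z\in M_f\setminus M^*$ consider the *chains* $z=z_0,z_1,\dots,z_s$ in $M_f$ with $|z_j-z_{j-1}|<r$ and $\lambda(z_s)<\lambda(z)$. The *entropic depth* of $z$ is

$$\theta(z)=\min_{\text{chains}}\ \max_j\big(\lambda(z_{j-1})+\lambda(z_j)\big)-\lambda(z).$$

We call $z$ a *trap* if $\theta(z)>\lambda(z)$.

**Theorem 4.2.** *Let $r$ be as in Theorem* 4.1. *Suppose that every local minimum is global, that $M_f$ is connected, and that $\nu\equiv0$. Then $\Gamma_0=T^\theta$, where $\theta$ is the largest entropic depth of a trap, and $\theta=0$ if there are no traps.*

To prove these theorems we construct regular partitions. For $h\in\mathscr H$ and $f(x)\le h$, let $\tau_h(x)$ be the order of $m(U\cap\{f\le h+T\})$ for small neighbourhoods $U$ of $x$. It equals $1$ unless $x$ is a local minimum with value $h$. The sets $\{x: f(x)\le h,\ \tau_h(x)\succeq\tau\}$ are compact, and there are finitely many of them.

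Call $r$ *exceptional* if it is a local minimum value of
$$\Phi(x,y,z)=\max\{|x-y|,|y-z|\}$$
on a product of three such sets. A local minimum value is the minimum over some member of a countable base, so the exceptional values are countable. We fix a non-exceptional $r$.

**Lemma 4.3.** *There is $\eta_0>0$ with the following property. Let $h\in\mathscr H$, let $x,y,z\in\{f\le h\}$, and let $\Phi(x,y,z)\le r+\eta_0$. Then each of the three points can be moved by at most $r/8$ within $\{f\le h\}$, without decreasing its $\tau_h$, so that $\Phi\le r-\eta_0$.*

*Proof.* Otherwise take counterexamples for $\eta_0\to0$. We may assume that they have the same $h$ and the same three orders, and that they converge. The limit lies in the corresponding product of compact sets and has $\Phi\le r$. As $r$ is not exceptional, the product contains triples with $\Phi<r$ arbitrarily near the limit. One of these serves for all but finitely many of the counterexamples. ∎

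**Lemma 4.4.** *If $4\eta<\min\{\eta_0,r/8\}$, there is a regular partition into cells of diameter at most $2\eta$ for which* (L′) *implies* (L).

*Proof.* Put $R_1=\mathscr S$. As long as the compact set $R_i$ is not empty, choose a *centre* $x_i$ at which $f|_{R_i}$ is least. If possible, choose one which is not a local minimum of $f$. Otherwise choose one with the largest $\tau_{f(x_i)}(x_i)$. Remove the open ball $B(x_i,\eta)$ to obtain $R_{i+1}$. The procedure terminates.

Next choose sets $N_i\subset B(x_i,\eta/3)$. If $x_i$ is a local minimum, let $N_i$ be a sufficiently small ball around it. Otherwise let $N_i$ be the part $\{f\ge h_i\}$ of a small ball around an interior point at which $\nabla f\ne0$ and $f=h_i<f(x_i)$. We take these values $h_i$ distinct and outside $\mathscr H$. The cells are
$$S_i=N_i\cup\Big(\big(R_i\cap B(x_i,\eta)\big)\setminus\bigcup_jN_j\Big).$$
Put $i\sim j$ if all distances between points of $S_i$ and $S_j$ are less than $r$.

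Conditions (R1) and (R2) follow from (4.1) and (4.2). For the conductances, apply (4.2) to the sublevel sets of $\max\{f(x),f(y)\}$ in $\{(x,y)\in S_i\times S_j:|x-y|<r\}$.

If $x_i$ is a local minimum, its choice and compactness show that $S_i$ has rank $(f(x_i),\lambda(x_i))$ and that $\deg p_i=\nu(x_i)$. Every other cell is alone in its rank and has a $\sim$-neighbour of lower rank. Thus basins consist of cells of the first kind, and (L′) implies (L).

Let $h\in\mathscr H$. A cell with $h_i\le h$ contains a *representative* $y_i$, that is, a point with
$$\tau_h(y_i)\asymp m(S_i\cap\{f\le h+T\}).$$
Take the centre if $h_i=h$, and any point with $f<h$ otherwise. Conversely, since the cells are finitely many, each $x\in\{f\le h\}$ is *carried* by some cell $S_i$. By this we mean that $m(S_i\cap U\cap\{f\le h+T\})\succeq\tau_h(x)$ for every neighbourhood $U$ of $x$.

*Proof of* (R3). Let $S_i$ lie in a basin $D$ of rank $(h,\lambda)$. Let $S_j$ have rank at most $(h,\lambda)$, and suppose that $q$ does not vanish on $S_i\times S_j$. Lemma 4.3, applied to $(y_i,y_j,y_i)$, gives points near $y_i$ and $y_j$ at distance at most $r-\eta_0$, with $\tau_h\succeq T^\lambda$. Cells $S_{i'},S_{j'}$ which carry them have rank at most $(h,\lambda)$, and $i\sim i'\sim j'\sim j$. Hence all these cells lie in $D$.

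*Proof of* (R4). Write $b=b(D,D')=e^{-H/T}\beta$, where $\beta=T^a|\log T|^{a'}\preceq1$. Take a sequence of cells of strength $b$ from $D$ to $D'$. All its cells have $h_i\le H$. For a set $U$ write $U^*=U\cap\{f\le H+T\}$, and let $g_U$ be the $m$-average of $g$ over $U$.

Call two sets, possibly depending on $T$, *linked* if $b\,(g_U-g_{U'})^2\le C\mathscr E_T(g)$ for all bounded $g$. This relation is transitive. By Jensen's inequality, $U$ and $U'$ are linked if all distances between them are less than $r$ and, for some $s=s(T)$,
$$f\le s\ \text{ on }U\cup U',\qquad e^{-s/T}m(U)m(U')\succeq b. \tag{4.3}$$

Let $D$ have rank $(h,\lambda)$. By (1.3) and (4.3), the sets $S_i\cap\{f\le h+T\}$ with $S_i\subset D$ are linked to each other, and hence to their union. Each is also linked to $S_i^*$: if $h=H$ the two sets coincide, and if $h<H$ we pass through $S_i\cap\{f\le(h+H)/2\}$. The same holds for $D'$. It remains to link the sets $S_i^*$ belonging to the two ends of the sequence.

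Suppose first that $H\notin\mathscr H$. For every cell of the sequence, its $r/8$-neighbourhood $U_i$ then meets $\{f<H\}$, so that $m(U_i^*)\asymp1$. For consecutive cells consider on $S_i\times S_j$ the measure
$$J(dx,dy)=q(x,y)e^{-\max\{f(x),f(y),H\}/T}m(dx)m(dy),$$
whose mass is $\succeq b$. Integrate with respect to $J$ the inequality
$$\tfrac13(g_{U_i^*}-g_{U_j^*})^2\le(g_{U_i^*}-g(x))^2+(g(x)-g(y))^2+(g(y)-g_{U_j^*})^2.$$
The middle term gives at most $2\mathscr E_T(g)$. The first marginal of $J$ has density at most $e^{-\max\{f(x),H\}/T}$, and for $z\in U_i^*$ we have $q(x,z)\ge c$ and $f(z)\le H+T$. By Jensen's inequality the first term gives at most $C\mathscr E_T(g)$, and so does the third. Thus all the $U_i^*$ are linked. At the two ends $h_i<H$, and (4.3) links $U_i^*$ to $S_i^*$.

Suppose next that $H\in\mathscr H$, and put $\tau_i=m(S_i^*)$. Consecutive cells satisfy $\tau_i\tau_j\succeq\beta$. This is trivial if $h_i,h_j<H$, and otherwise it follows from $c_T(S_i,S_j)\preceq e^{-H/T}\tau_i\tau_j$. Call a cell *large* if $\tau_i^2\succeq\beta$. Of any two consecutive cells one is large, and the end cells are large by (1.3).

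Let $S_i$ and $S_l$ be successive large cells. Let $S_j$ be the cell between them, or $j=l$ if there is none. Lemma 4.3 moves the representatives $(y_i,y_j,y_l)$ to $(y_i',y_j',y_l')$. In the sequence
$$y_i,\ y_i',\ y_j',\ y_l',\ y_l \tag{4.4}$$
all steps are shorter than $r$, and the product of the orders $\tau_H$ of consecutive points is $\succeq\beta$. By (4.3), consecutive sets in the list
$$S_i^*,\quad B(y_i',\eta)^*,\quad B(y_j',\eta)^*,\quad B(y_l',\eta)^*,\quad S_l^*$$
are linked. This proves (R4). ∎

*Proof of Theorem 4.1.* Take the escape rates of one partition from Lemma 4.4. By (4.1) and (4.2) they have the stated form and do not depend on $Q$.

For every partition of that lemma, $F$ lies within distance $\eta$ of $M^*$, and $M^*\subset\overline F$. By (R3), the basins outside $F$ are at distance at least $r$ from $M^*$. If $\sum\Gamma_0(T_k)<\infty$, Theorem 3.1 a) gives
$$\liminf\mathbf P\{\operatorname{dist}(X_k,M^*)\ge r\}>0\qquad\text{for }\mu_0=m.$$
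If the series diverges and (L′) holds, it gives $\mathbf P\{\operatorname{dist}(X_k,M^*)\le\eta\}\to1$ for every start. These alternatives exclude each other. Under (L′) the series therefore diverges for all the partitions if it diverges for one. Letting $\eta\to0$ proves a).

In case b) each basin in $F$ is a single cell, which is a neighbourhood of one point of $M^*$, and every point of $M^*$ occurs in this way. The numbers $\pi_T(D)$ converge by (R2). Since $\Gamma_1\preceq\Gamma_0$, the claim follows from a) and Theorem 3.1 b). ∎

*Proof of Theorem 4.2.* A cell which carries a trap $z$ lies in a basin of rank $(0,\lambda(z))$. Otherwise the centres of a suitable sequence of cells would form a chain from $z$ along which $\lambda$ never increases. Conversely, every basin outside $F$ contains a centre $z\in M_f\setminus M^*$ of its own rank.

So let $D$ be a basin of rank $(0,\lambda(z))$ with $z\in\overline D\setminus M^*$, and let $b$ be the largest $b(D,D')$ over heavier $D'$. By (1.3), $b\prec T^{2\lambda(z)}$. It suffices to show that $b\asymp T^{\theta(z)+\lambda(z)}$, for then $z$ is a trap and $b/w_T(D)\asymp T^{\theta(z)}$.

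Take cells which carry the points of an optimal chain. They lead from $D$ to a cell of lower rank with strength $\succeq T^{\theta(z)+\lambda(z)}$. From that cell a $\sim$-path of non-increasing rank leads to a heavier basin, with strength $\succeq T^{2\lambda(z)}\succ b$. Hence $b\succeq T^{\theta(z)+\lambda(z)}$.

In particular $H=0$ in the proof of (R4). The sequences (4.4), preceded by $z$ and by centres of cells of $D$, then form a chain with $T^{\lambda(z_{j-1})+\lambda(z_j)}\succeq b$ at each step. This gives the reverse inequality. ∎

In the following examples $r$ is non-exceptional.

**Example 1.** On $[0,1]^2$ let
$$f(x,y)=y^2\big(y^2+(x-\tfrac14)^4(x-\tfrac34)^6\big).$$
The local minima are the points of the segment $y=0$, and all are global. Every schedule minimizes $f$. Indeed,
$$\mathbf Ef(X_k)\le\mathbf Ef(X_{k-1})+T_k-\mathbf E\chi(X_{k-1}),$$
where $\chi(z)=c\int_{B(z,r)}(f(z)-f)^+dm$ is continuous and positive outside $M_f$. This forces $\mathbf Ef(X_k)\to0$.

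Direct integration gives $\nu\equiv0$, with $\lambda=\frac38$ at $(\frac14,0)$, $\lambda=\frac13$ at $(\frac34,0)$ and $\lambda=\frac12$ elsewhere on the segment. For $r<\frac14$ the only trap is $(\frac14,0)$, and its entropic depth is $\frac12+\frac12-\frac38=\frac58$. Therefore
$$\mu_k\xrightarrow[w]{}\delta_{(3/4,0)}\ \text{ for every start}\quad\Longleftrightarrow\quad\sum_kT_k^{5/8}=\infty.$$
For $T_k=k^{-a}$ this means $a\le\frac85$. If the factor $(x-\frac14)^4$ is deleted, there is no trap and every schedule finds the flattest point.

**Example 2.** Let $n=1$. Suppose that $f'$ vanishes only at two non-degenerate interior minima and at a maximum between them, and let $r$ be small. There is a pair $x,x+r$ on opposite sides of the maximum with $f(x)=f(x+r)=H$. The pairs on opposite sides, at distance less than $r$ and with both values below $H+t$, have measure $\asymp t^2$. Thus $b\asymp T^2e^{-H/T}$, and the escape rate is
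$$T^{3/2}e^{-d/T},$$
where $d$ is the height of $H$ above the higher minimum. If the two minima have different values, this is $\Gamma_0$. If their values are equal, it is $\Gamma_1$, and it gives the exact condition for convergence to the limit found in [8, Example 2]. In both cases the schedule $T_k=d/\log(k+1)$, which satisfies Hajek's condition, fails.

**Remark.** Condition (L′) enters only through Lemma 3.3, where it excludes traps whose barrier is merely a power of $|\log T|$. We have not determined the exact condition for escape from such traps. Exceptional widths, and widths which shrink with time, are not covered either.
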